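# THE NUMBER OF SQUARE SOLVES IN A SEMISMOOTH LEAST SQUARES STEP FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The least squares method of Kanzow and Petra appends $n$ gap equations to the Fischer-Burmeister system of a complementarity problem and solves each linearization by LSQR with a square preconditioner. We ask how many square systems one such step costs. Suppose that the Jacobian $J$ has a nonnegative diagonal and is diagonally dominant by rows and columns. We give a preconditioner $D_1+D_2J$, with diagonal $D_1,D_2\ge0$, for which LSQR in exact arithmetic solves every full-rank subproblem to relative energy error $\varepsilon$ within $\lceil 6n^{1/3}\ln^{2/3}(2/\varepsilon)\rceil$ steps. This holds whatever the iterate, the conditioning and the parameters of the method, whereas the original preconditioner can need order $n$ steps. For positive definite Jacobians we prove a square-root condition number bound. Together with the trivial bound $n$, these estimates have optimal order among methods built from Jacobian products and such square solves, provided the diagonal matrices respect the symmetries of the data. Near an R-regular solution, with a Lipschitz Jacobian and suitably small regularization, one LSQR step per iteration gives quadratic convergence.

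**Keywords:** Complementarity problems; Semismooth least squares method; LSQR method; Preconditioning; Diagonal dominance; Lower complexity bounds

## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Semismooth Newton methods [3, 4] rewrite (1) as $n$ equations. Each iteration solves a linear system whose matrix is, up to sign,

$$D_1+D_2F'(x),\qquad D_1,D_2\ge0\ \text{ diagonal}. \tag{2}$$

We call this a *square solve*. It inherits the sparsity of $F'(x)$ and can often be done quickly.

Kanzow and Petra [6] add $n$ equations that penalize the complementarity gap, so that each step becomes a $2n\times n$ least squares problem. In [7] they solve it by LSQR [9] and propose the leading block, which has the form (2), as a preconditioner. Their theory concerns the outer iteration. This leaves open the price of the additional equations: how many square solves does one least squares step need?

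We determine this number up to absolute constants, within the class of methods defined in Subsection 4.1. Let $\varepsilon\le1/8$ be the accuracy, let $\ell:=\ln(1/\varepsilon)$, and let $\kappa$ bound the condition number defined below. Once $\kappa$ and $n/\ell$ exceed an absolute constant, the worst-case orders are as follows.

| Jacobian | Number of square solves and Jacobian products |
|---|---|
| positive definite | $\min\{\sqrt\kappa\,\ell,\ n\}$ |
| positive definite and diagonally dominant | $\min\{\sqrt\kappa\,\ell,\ n^{1/3}\ell^{2/3}\}$ |

One explicit preconditioner of the form (2) attains both orders. For the obstacle problem in [7, Section 4.4] with mesh size $h$, it needs $O(h^{-2/3}\ell^{2/3})$ LSQR steps at every iterate.

The preconditioner adapts the matching idea of Pearson and Wathen [12], who approximate a sum of two squares by the square of a sum. Versions for inequality constrained control problems are studied in [10, 11, 13], and a related analysis is given in [14]. With nonconstant diagonal weights, the lower eigenvalue bound $1/2$ survives; see [13, Proposition 4.4] and [10, Theorem 4.3]. The upper bounds in that literature depend on problem parameters or concern special cases. We know of no earlier iteration bound for the subproblems of [6, 7].

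Two further tools are borrowed. The passage from a trace bound to a cube-root iteration count is due to Spielman and Woo [15], who build on Axelsson and Lindskog [1]. Our lower bound ends with the finite propagation argument familiar from gradient methods [8]. The new ingredients are a determinant inequality that couples the two blocks, a resulting splitting of the preconditioned matrix with absolute constants, and examples on which square solves achieve no more than products. Without the determinant inequality, neither dominance nor good conditioning would help (Remark 4.3).

Section 2 introduces the preconditioner. The upper bounds and the local result are proved in Section 3. Section 4 contains the lower bounds and a comparison with the leading block, and Section 5 discusses the limits of the results.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $D_a$ for the diagonal matrix with diagonal $a$. A matrix $J$ is called *dominant* if

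$$J_{ii}\ge\sum_{j\ne i}|J_{ij}|\quad\text{and}\quad J_{ii}\ge\sum_{j\ne i}|J_{ji}|\qquad\text{for all } i.$$

Definiteness refers to the symmetric part $\operatorname{sym}J$, so dominant matrices are positive semidefinite. For positive definite $J$ we put

$$\kappa(J):=\big(\lambda_{\min}(\operatorname{sym}J)\,\lambda_{\min}(\operatorname{sym}(J^{-1}))\big)^{-1},$$

which is the usual condition number if $J$ is symmetric. Arithmetic is exact throughout.

## 2 Reformulation and Preconditioner

Let $\phi_{FB}(a,b):=\sqrt{a^2+b^2}-a-b$ and $\phi_+(a,b):=\max\{a,0\}\max\{b,0\}$, and fix $\lambda\in(0,1)$. The solutions of (1) are the zeros of

$$\Phi(x):=\begin{pmatrix}\big(\lambda\phi_{FB}(x_i,F_i(x))\big)_{i=1}^n\\ \big((1-\lambda)\phi_+(x_i,F_i(x))\big)_{i=1}^n\end{pmatrix}.$$

Put $\Psi:=\frac12\|\Phi\|^2$. Fix $x$ and write $J:=F'(x)$, $F_i:=F_i(x)$ and $r_i:=(x_i^2+F_i^2)^{1/2}$. By [6], every matrix $H$ in the C-subdifferential $\partial_C\Phi(x)$ satisfies $\nabla\Psi(x)=H^T\Phi(x)$ and has the form

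$$H=\begin{pmatrix}\lambda H_1\\(1-\lambda)H_2\end{pmatrix},\qquad H_1=-(D_a+D_bJ),\qquad H_2=D_{\tilde a}+D_{\tilde b}J. \tag{3}$$

Here $(a_i,b_i)=(1-x_i/r_i,\,1-F_i/r_i)$ if $r_i>0$, and $(1-a_i)^2+(1-b_i)^2\le1$ in every case. The pair $(\tilde a_i,\tilde b_i)$ equals $(F_i,x_i)$ if $x_i,F_i>0$. It is a multiple of $(F_i,x_i)$ by a factor in $[0,1]$ if $\min\{x_i,F_i\}=0$, and it vanishes otherwise. All four vectors are nonnegative.

For a Levenberg-Marquardt parameter $\nu\ge0$, the subproblem is

$$\min_d\ \|Hd+\Phi(x)\|^2+\nu\|d\|^2,\qquad\text{with matrix } H_\nu:=\begin{pmatrix}H\\ \sqrt\nu I\end{pmatrix}. \tag{4}$$

We assume that $\nabla\Psi(x)\neq0$ and that $H_\nu$ has full column rank. With $d^*$ the solution of (4), we measure accuracy by

$$\operatorname{err}(d):=\frac{\|H_\nu(d-d^*)\|}{\|H_\nu d^*\|}.$$

Thus $d$ achieves the fraction $1-\operatorname{err}(d)^2$ of the best possible decrease in (4). The residual $r(d):=H_\nu^TH_\nu d+\nabla\Psi(x)$, which is monitored in [7], satisfies

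$$\|r(d)\|\le\operatorname{cond}(H_\nu)\,\operatorname{err}(d)\,\|\nabla\Psi(x)\|. \tag{5}$$

Three rows of $H_\nu$ belong to each index $i$. Collect their coefficients in

$$u_i:=\big(\lambda a_i,(1-\lambda)\tilde a_i,\sqrt\nu\big)^T,\qquad v_i:=\big(\lambda b_i,(1-\lambda)\tilde b_i,0\big)^T.$$

Up to the order and signs of its entries, $H_\nu p$ consists of the vectors $p_iu_i+q_iv_i$, where $q:=Jp$. Our preconditioner is

$$M:=D_\alpha+D_\beta J,\qquad \alpha_i:=\|u_i\|,\quad \beta_i:=\|v_i\|. \tag{6}$$

For $\nu=0$, replacing these Euclidean norms by $\ell_1$-norms would give the Newton matrix of the penalized Fischer-Burmeister function [2].

The property of $\Phi$ that drives our estimates concerns the determinants

$$\delta_i:=\lambda(1-\lambda)\,|a_i\tilde b_i-b_i\tilde a_i|.$$

The gap rows can be arbitrarily large, but a large gap row is nearly parallel to its Fischer-Burmeister row or has a determinant controlled by its own coefficients, in the following sense.

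**Lemma 2.1** *For every $i$:*

*(a) $\alpha_i+\beta_i\ge(2-\sqrt2)\lambda$.*

*(b) $\delta_i\le\lambda\min\{\alpha_i,\beta_i\}$ and $\delta_i\le\|\Phi(x)\|$.*

**Proof.** Statement (a) follows from $a_i+b_i\ge2-\sqrt2$.

For (b), note that $\delta_i=0$ unless $x_i,F_i>0$. Indeed, $x_i=0<F_i$ gives $b_i=\tilde b_i=0$, the case $F_i=0<x_i$ is symmetric, and in the remaining cases $\tilde a_i=\tilde b_i=0$. If $x_i,F_i>0$, then

$$a_ix_i-b_iF_i=\frac{x_i-F_i}{r_i}\,\phi_{FB}(x_i,F_i),\qquad |x_i-F_i|\le r_i.$$

Hence $\delta_i\le\lambda(1-\lambda)|\phi_{FB}(x_i,F_i)|\le\|\Phi(x)\|$. Moreover, $|\phi_{FB}(x_i,F_i)|=x_i+F_i-r_i\le\min\{x_i,F_i\}$, while $\alpha_i\ge(1-\lambda)F_i$ and $\beta_i\ge(1-\lambda)x_i$. □

Put $\gamma_i:=\alpha_i\beta_i-u_i^Tv_i\ge0$. Since $u_i^Tv_i\ge0$, Lagrange's identity gives

$$\gamma_i^2\le\alpha_i\beta_i\gamma_i\le\alpha_i^2\beta_i^2-(u_i^Tv_i)^2=\delta_i^2+\nu\beta_i^2. \tag{7}$$

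The inequality in the next lemma corresponds to the bound $1/2$ in [10, 12, 13].

**Lemma 2.2** *For all $p\in\mathbb R^n$ and $q:=Jp$,*

$$\|H_\nu p\|^2=\|Mp\|^2-2\sum_i\gamma_ip_iq_i\ \ge\ \tfrac12\|Mp\|^2. \tag{8}$$

*If $J$ is positive semidefinite, then $M$ and $H_\nu$ have the same kernel. It is trivial if $\nu>0$ or $J$ is positive definite.*

**Proof.** Let $z:=Mp$. Expanding gives $\|p_iu_i+q_iv_i\|^2=z_i^2-2\gamma_ip_iq_i$. If $p_iq_i\le0$, this is at least $z_i^2$. Otherwise it is at least $\alpha_i^2p_i^2+\beta_i^2q_i^2\ge z_i^2/2$. This proves (8), and hence $\ker H_\nu\subseteq\ker M$.

If $Mp=0$, then $p_iq_i\le0$ for all $i$. For positive semidefinite $J$ all these products vanish, so $H_\nu p=0$ by (8). For positive definite $J$ we get $p=0$. □

Inserting (6) into [7, Algorithm 2.1] yields the following method.

**Algorithm 2.3** (Preconditioned Inexact Levenberg-Marquardt Method)

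(S.0) Fix $x^0\in\mathbb R^n$, $\rho>0$ and $\bar p>2$. Put $k:=0$.

(S.1) Terminate if $\nabla\Psi(x^k)=0$.

(S.2) Pick $H_k\in\partial_C\Phi(x^k)$, $\nu_k>0$ and $\eta_k\in(0,1)$. Run LSQR on (4) from zero, with right preconditioner (6), or with none if (6) is singular. Let $d^k$ be the first iterate with $\|r(d^k)\|\le\eta_k\|\nabla\Psi(x^k)\|$.

(S.3) If $\nabla\Psi(x^k)^Td^k>-\rho\|d^k\|^{\bar p}$, replace $d^k$ by $-\nabla\Psi(x^k)$.

(S.4) Obtain $x^{k+1}$ by Armijo backtracking for $\Psi$ along $d^k$, starting from the unit step, with a fixed decrease constant in $(0,\frac12)$. Increase $k$ and return to (S.1).

## 3 Convergence Properties

We first study a single subproblem. Let $d_t$ be the $t$-th LSQR iterate, started at zero with right preconditioner $M$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $H_\nu M^{-1}$. LSQR is equivalent to the conjugate gradient method for the normal equations [9], so

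$$\operatorname{err}(d_t)^2=\min\Big\{\sum_jw_j\,\pi(\sigma_j^2)^2\ :\ \deg\pi\le t,\ \pi(0)=1\Big\}. \tag{9}$$

The weights $w_j$ sum to one. They are the squared components of $H_\nu d^*/\|H_\nu d^*\|$ along the left singular vectors. We also recall that the Chebyshev polynomial of degree $s$ for an interval $[l,L]\subset(0,\infty)$, normalized to the value one at zero, is bounded on that interval by $2\exp(-2s\sqrt{l/L})$; see [5].

The assumptions on $J$ enter through the following estimates.

**Lemma 3.1** *Let $\Theta$ be a diagonal matrix with positive diagonal, and let $G:=(J+\Theta)^{-1}$.*

*(a) If $J$ is dominant, then $\|\Theta G\|_F\le\sqrt n$ and $\|G\Theta\|_F\le\sqrt n$.*

*(b) If $J$ is positive definite, then $\|\Theta G\|\le2\sqrt{\kappa(J)}$ and $\|G\Theta\|\le2\sqrt{\kappa(J)}$.*

**Proof.** The hypotheses and $\kappa(J)$ are invariant under transposition, so it suffices to treat $\Theta G$.

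(a) For every $y$,

$$\|(J+\Theta)y\|_1\ge\sum_j\Big(\Theta_{jj}+J_{jj}-\sum_{i\ne j}|J_{ij}|\Big)|y_j|\ge\|\Theta y\|_1.$$

Thus each column of $\Theta G$ has $\ell_1$-norm, and hence Euclidean norm, at most one.

(b) We have $y^TJy\ge\lambda_{\min}(\operatorname{sym}J)\|y\|^2$ and $y^TJy\ge\lambda_{\min}(\operatorname{sym}(J^{-1}))\|Jy\|^2$. Therefore $\|y\|\,\|Jy\|\le\sqrt{\kappa(J)}\,y^TJy$, and in particular $\kappa(J)\ge1$. For $z=(J+\Theta)y$ we have $y^TJy\le y^Tz$, so $\|Jy\|\le\sqrt{\kappa(J)}\|z\|$. Now use $\Theta Gz=z-Jy$. □

These estimates carry over to the preconditioned matrix with an absolute constant, although the weights $\alpha_i,\beta_i$ can differ by arbitrary factors.

**Proposition 3.2** *Let $M$ be nonsingular, and let $\|\cdot\|_*$ be the spectral or the Frobenius norm. Suppose that, for every positive diagonal $\Theta$, the matrix $G=(J+\Theta)^{-1}$ exists and satisfies $\|\Theta G\|_*\le\chi$ and $\|G\Theta\|_*\le\chi$. Then*

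$$H_\nu M^{-1}=U+E,\qquad U^TU=I,\qquad \|E\|_*\le7\chi.$$

**Proof.** Put $\tau_i:=\alpha_i/\max\{\alpha_i,\beta_i\}$. We first show that

$$\|M^{-1}D_\alpha\|_*\le\chi,\qquad \|D_\tau M^{-1}(D_\alpha+D_\beta)\|_*\le2\chi. \tag{10}$$

This step does not use the particular values of $\alpha$ and $\beta$, so by continuity we may take all their entries positive. With $\Theta:=D_\beta^{-1}D_\alpha$ we have $M^{-1}=GD_\beta^{-1}$. Hence

$$M^{-1}D_\alpha=G\Theta,\qquad D_\tau M^{-1}(D_\alpha+D_\beta)=D_\tau\,G\Theta+(D_\tau\Theta^{-1})\,\Theta G.$$

Since $\tau_i=\min\{1,\Theta_{ii}\}$, the matrices $D_\tau$ and $D_\tau\Theta^{-1}$ are contractions. This proves (10). From $\alpha_i\ge\sqrt\nu$ and Lemma 2.1 (a) we conclude that

$$\sqrt\nu\,\|M^{-1}\|_*\le\chi,\qquad \lambda\|D_\tau M^{-1}\|_*\le(2+\sqrt2)\chi. \tag{11}$$

Now let $z\in\mathbb R^n$, $p:=M^{-1}z$ and $q:=Jp$, so that $z_i=\alpha_ip_i+\beta_iq_i$. If $\beta_i>0$, then

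$$p_iu_i+q_iv_i=z_i\frac{v_i}{\beta_i}+p_i\hat u_i,\qquad \hat u_i:=u_i-\frac{\alpha_i}{\beta_i}v_i.$$

By (7) and Lemma 2.1 (b),

$$\|\hat u_i\|^2=\frac{2\alpha_i\beta_i\gamma_i}{\beta_i^2}\le2\Big(\frac{\delta_i^2}{\beta_i^2}+\nu\Big)\le2(\lambda\tau_i+\sqrt\nu)^2.$$

If $\beta_i=0$, then $p_iu_i+q_iv_i=z_iu_i/\alpha_i$, and we put $\hat u_i:=0$.

The terms containing $z_i$ define an isometry $U$. The terms $p_i\hat u_i$ define a matrix $E$ with $\|Ez\|\le\sqrt2\,\|(\lambda D_\tau+\sqrt\nu I)M^{-1}z\|$ for all $z$. So (11) gives $\|E\|_*\le\sqrt2(3+\sqrt2)\chi\le7\chi$. □

We can now bound the number of inner iterations.

**Theorem 3.3** *Let $x\in\mathbb R^n$, $\lambda\in(0,1)$, $\nu\ge0$ and $H\in\partial_C\Phi(x)$ be arbitrary, with $\nabla\Psi(x)\ne0$ and $H_\nu$ of full column rank.*

*(a) If $J$ is dominant, then $M$ is nonsingular, $2^{-1/2}\le\sigma_j\le8\sqrt{n/j}$ for all $j$, and*

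$$\operatorname{err}(d_t)\le2\exp\Big(-\sqrt{\frac{t^3}{216\,n}}\Big).$$

*In particular, $\operatorname{err}(d_t)\le\varepsilon$ for $\varepsilon\in(0,1)$ and $t\ge6n^{1/3}\ln^{2/3}(2/\varepsilon)$.*

*(b) If $J$ is positive definite, then $M$ is nonsingular, $2^{-1/2}\le\sigma_j\le15\sqrt{\kappa(J)}$ for all $j$, and*

$$\operatorname{err}(d_t)\le2\exp\Big(-\frac{t}{11\sqrt{\kappa(J)}}\Big).$$

**Proof.** Nonsingularity and the lower bound on $\sigma_j$ follow from Lemma 2.2.

(a) Lemma 3.1 (a) and Proposition 3.2 give $\|E\|_F\le7\sqrt n$. The $j$-th singular value of $E$ is therefore at most $7\sqrt{n/j}$, and Weyl's inequality yields $\sigma_j\le1+7\sqrt{n/j}\le8\sqrt{n/j}$.

For $t\ge n$ the error vanishes. For $t<n$, put $j:=\lfloor t/3\rfloor$ and use in (9) the polynomial

$$\pi(\mu)=T(\mu)\prod_{i=1}^j\Big(1-\frac{\mu}{\sigma_i^2}\Big),$$

where $T$ is the normalized Chebyshev polynomial of degree $t-j$ for $[\frac12,\frac{64n}{j+1}]$. The product vanishes at $\sigma_1^2,\dots,\sigma_j^2$ and has modulus at most one at the remaining $\sigma_i^2$, which lie in this interval. Hence

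$$\operatorname{err}(d_t)\le2\exp\Big(-2(t-j)\sqrt{\frac{j+1}{128\,n}}\Big).$$

The claim follows from $t-j\ge2t/3$ and $j+1\ge t/3$.

(b) Here $\sigma_1\le1+14\sqrt{\kappa(J)}\le15\sqrt{\kappa(J)}$. Use the Chebyshev polynomial of degree $t$ for $[\frac12,225\kappa(J)]$. □

By (5), the test in (S.2) is passed once $\operatorname{err}(d_t)\le\eta_k/\operatorname{cond}(H_\nu)$. With this stopping rule, conditioning enters the count in (a) only through the logarithm.

We next turn to the local behaviour. Let $x^*$ be an R-regular solution of (1), as defined in [7, Section 3]. We use two known facts.

- There is $c>0$ with $\|Hp\|\ge c\|p\|$ for all $p$, all $x$ near $x^*$ and all $H\in\partial_C\Phi(x)$ [6, Lemma 2.5].
- Suppose that the outer iterates converge to $x^*$ and that $F'$ is locally Lipschitz. If $\nu_k$ and the relative residuals $\|r(d^k)\|/\|\nabla\Psi(x^k)\|$ from (S.2) are $O(\|\Phi(x^k)\|)$, then the convergence is Q-quadratic [7, Theorem 3.2].

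No dominance or definiteness is needed in the next result.

**Theorem 3.4** *Let $F'$ be locally Lipschitz, and let Algorithm 2.3 generate an infinite sequence converging to an R-regular solution. Assume that $\nu_k=O(\|\Phi(x^k)\|^2)$ and $\eta_k/\|\Phi(x^k)\|\to\infty$; for instance, $\eta_k$ may be constant. Then LSQR stops after exactly one step for all large $k$, and $\{x^k\}$ converges Q-quadratically.*

**Proof.** Write $\epsilon_k:=\|\Phi(x^k)\|$ and omit the index $k$ elsewhere. Along the sequence, $J$, $H_\nu$ and $\beta$ are bounded. By (7) and Lemma 2.1 (b), $\gamma_i\le\delta_i+\sqrt\nu\beta_i=O(\epsilon_k)$. The identity in (8) and the first fact above give

$$\big|\,\|Mp\|^2-\|H_\nu p\|^2\big|\le O(\epsilon_k)\,\|H_\nu p\|^2$$

uniformly in $p$. For large $k$, therefore, $M$ is nonsingular and $\sigma_j^2=1+O(\epsilon_k)$ for all $j$.

The polynomial $\pi(\mu)=1-\mu$ in (9) gives $\operatorname{err}(d_1)=O(\epsilon_k)$. Since $\operatorname{cond}(H_\nu)$ is eventually bounded, (5) shows that the relative residual of $d_1$ is $O(\epsilon_k)$. Thus $d_1$ eventually passes the test in (S.2), while $d_0=0$ fails it. The second fact gives the rate. □

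## 4 Worst-Case Examples

In this section $\nu=0$, which is the value used in the computations of [7]. Subsection 4.1 states the lower bound and Subsection 4.2 proves it. Subsection 4.3 examines the leading block. Any prescribed values of $x$, $F(x)$ and $J$ are realized by an affine map $F$, so all examples are linear complementarity problems.

### 4.1 A Class of Methods

A lower bound requires some restriction on the diagonal matrices, because a suitable one maps any vector without zero entries to $d^*$.

Call two indices $i,j$ *equivalent* if $(x_i,F_i)=(x_j,F_j)$ and some permutation of the indices that takes $i$ to $j$ leaves $J,a,b,\tilde a,\tilde b$ unchanged. A diagonal matrix is *admissible* if its entries agree at equivalent indices. The diagonal matrices in (3) and (6) are admissible, and so is column scaling of $H$.

A *square operation* is the multiplication of a vector by one of

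$$J,\qquad J^T,\qquad (D_1+D_2J)^{-1},\qquad (D_1+D_2J)^{-T},$$

where $D_1,D_2\ge0$ are admissible and the inverse exists.

We consider methods that start from the two halves of $\Phi(x)$ and apply square operations to vectors already computed. Linear combinations and multiplications by admissible diagonal matrices are free. All coefficients and diagonal matrices may change from step to step and may be chosen with full knowledge of the problem. Computing our iterate $d_t$ takes at most $4t$ square operations.

**Theorem 4.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\lambda\in(0,1)$, $\varepsilon\in(0,\frac18]$, $\ell:=\ln(1/\varepsilon)$, $\kappa\ge C_0$ and $n\ge C_0\ell$. Then there are subproblems (4) of dimension at most $n$, with $\nu=0$, with $J$ symmetric positive definite and with $\kappa(J)\le\kappa$, on which every method of the above class needs at least the following number of square operations to reach $\operatorname{err}(d)\le\varepsilon$:*

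*(a) $c_0\min\{\sqrt\kappa\,\ell,\ n^{1/3}\ell^{2/3}\}$, with $J$ dominant;*

*(b) $c_0\min\{\sqrt\kappa\,\ell,\ n\}$, with $J$ not required to be dominant.*

Together with Theorem 3.3 and the termination of LSQR after $n$ steps, this gives the table in Section 1.

### 4.2 A Family of Cyclic Problems

Fix integers $K\ge10^5$ and $s\ge1$ and an even integer $m\ge4$. The index set consists of $m$ *hubs* and $m$ *cells*, both numbered modulo $m$. Each cell contains $s$ *leaves*, and every leaf of cell $j$ is joined to the hubs $j$ and $j+1$.

The symmetric matrix $J$ has diagonal entries $1/K$ at the leaves and $2$ at the hubs. Its entry for a joined pair is $-1/(2\sqrt{sK})$, and all other entries vanish. For $s=K$ this matrix is dominant.

Let $\mathcal U$ be the space of vectors that are constant on each cell. We identify it isometrically with the pairs $(y,p)\in\mathbb R^m\times\mathbb R^m$, where the leaves of cell $j$ carry $y_j/\sqrt s$ and hub $j$ carries $p_j$. Then $J=K^{-1}I$ on $\mathcal U^\perp$, and on $\mathcal U$

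$$J=\begin{pmatrix}K^{-1}I&-K^{-1/2}B^T\\-K^{-1/2}B&2I\end{pmatrix},\qquad (By)_j:=\tfrac12(y_{j-1}+y_j). \tag{12}$$

The circulant matrix $C:=B^TB=BB^T$ has the eigenvalues $\mu_l=\cos^2(\pi l/m)$, $l=0,\dots,m-1$. The mode $l=0$ belongs to the constant vector $\mathbf 1$. In the Fourier basis, (12) splits into $2\times2$ blocks with trace at most $3$ and determinant $(2-\mu_l)/K\ge1/K$. So the spectrum of $J$ lies in $[1/(3K),3]$, and $\kappa(J)\le9K$.

We now choose the point. At the hubs let

$$(x_i,F_i):=\frac{\lambda}{5(1-\lambda)}\,(4,3),\qquad\text{so that}\quad u_i=\tfrac\lambda5(1,3,0)^T,\quad v_i=\tfrac\lambda5(2,4,0)^T.$$

Choose $\psi\in(0,\pi/2)$ such that $a^\circ:=1-\cos\psi$ and $b^\circ:=1+\sin\psi$ satisfy $a^\circ=b^\circ/K$. At the leaves outside cell $0$ let $(x_i,F_i):=(\cos\psi,-\sin\psi)$. In cell $0$ take $\xi$ times this pair, where $\xi>1$.

Then $\Phi$ is differentiable at $x$, and every leaf has $(a_i,b_i,\tilde a_i,\tilde b_i)=(a^\circ,b^\circ,0,0)$. In particular, $H$ does not depend on $\xi$. Rotations of the cycle and permutations within cells show that an admissible matrix is constant on each of three sets: the hubs, cell $0$, and the remaining leaves.

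**Proposition 4.2** *If $\xi$ is large enough, then every vector $d$ computed with $t$ square operations, where $2(t+4)+\sqrt K\le m$, satisfies*

$$\operatorname{err}(d)\ge\frac14\exp\Big(-\frac{300(t+4)}{\sqrt K}\Big).$$

**Proof.** Let $e_0\in\mathbb R^m$ be the unit vector with index $0$. We can write $\Phi(x)=f\hat e+\Phi^0$. Here $\hat e$ has first half $(e_0,0)$ and second half zero, and $f$ is a positive multiple of $\xi-1$. The vector $\Phi^0$ is independent of $\xi$ and involves only the mode $l=0$.

*Step 1: The computable vectors.* We claim that all vectors available after $j$ square operations lie in the space $V_j$ of pairs

$$\big(\pi_1(C)\omega_j(C)^{-1}e_0+c_1\mathbf 1,\ \ B\pi_2(C)\omega_j(C)^{-1}e_0+c_2\mathbf 1\big),\qquad \deg\pi_1,\deg\pi_2\le j, \tag{13}$$

where $c_1,c_2\in\mathbb R$ and $\omega_j(\mu)=\prod_{i=1}^j(1-\epsilon_i\mu)$. The numbers $\epsilon_i\in[0,\frac12]$ are determined by the operations.

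Both halves of $\Phi(x)$ lie in $V_0$, and $V_j\subseteq V_{j+1}$. Each $V_j$ contains the span $Z$ of $(e_0,0)$ and $(0,Be_0)$.

For an admissible $D$, let $D'$ be obtained by giving cell $0$ the same entry as the other leaves. Then $D'$ preserves $V_j$, and $D-D'$ maps $\mathcal U$ to multiples of $(e_0,0)$. So $D$ preserves $V_j$. By (12), $JV_j\subseteq V_{j+1}$ with $\epsilon_{j+1}=0$.

It remains to consider a solve $Aw=v$ with $v\in V_j$, where $A$ is $D_1+D_2J$ or its transpose. As $A$ preserves $\mathcal U$, we have $w\in\mathcal U$. Form $A'$ in the same way from $D_1',D_2'$. Since $J(e_0,0)\in Z$, in both cases $(A'-A)w\in Z$. Hence $A'w=:(y,p)$ lies in $V_j$.

Nonsingularity of $A$ forces $D_1+D_2$ to have a positive diagonal. Therefore, on $\mathcal U$,

$$A'=\begin{pmatrix}c_{11}I&-c_{12}B^T\\-c_{21}B&c_{22}I\end{pmatrix},\qquad c_{11},c_{22}>0,\qquad \epsilon_{j+1}:=\frac{c_{12}c_{21}}{c_{11}c_{22}}\in[0,\tfrac12].$$

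The two components of $w$ are obtained by applying $(c_{11}c_{22})^{-1}(I-\epsilon_{j+1}C)^{-1}$ to $c_{22}y+c_{12}B^Tp$ and to $c_{21}By+c_{11}p$. Thus $w\in V_{j+1}$, which proves the claim.

*Step 2: The exact step.* Both blocks of $H$ preserve $\mathcal U$ and $\mathcal U^\perp$, so $d^*\in\mathcal U$. The gap rows of the leaves vanish. Put $\zeta:=5b^\circ/\sqrt K$. Up to factors of modulus one in its rows and columns, the Fourier block of $H$ for $\mu=\mu_l$ is

$$\frac\lambda5\begin{pmatrix}2\zeta/\sqrt K&-\zeta\sqrt\mu\\-2\sqrt{\mu/K}&5\\-4\sqrt{\mu/K}&11\end{pmatrix},$$

where the first row belongs to the leaves. The orthogonal complement of its range is spanned by $\big(\sqrt\mu,\ \zeta(11-2\mu),\ -\zeta(5-\mu)\big)^T$. The $(1,1)$ entry of the orthogonal projector onto the range is therefore

$$\varphi(\mu):=\frac{g(\mu)}{\mu+g(\mu)},\qquad g(\mu):=\zeta^2\big[(11-2\mu)^2+(5-\mu)^2\big].$$

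The function $g$ is positive and decreasing on $[-1,1]$. Since $25\le K\zeta^2\le100$, we have $g(0)\ge3650/K$ and $g(-1)\le20500/K<1$. Hence there is $\tau\in(0,1)$ with

$$g(-\tau)=\tau,\qquad 3650\le K\tau\le20500,\qquad 0<g\le\tau\ \text{ on }[0,1]. \tag{14}$$

Put $z:=(C+\tau I)^{-1}e_0$. The projection of $\hat e$ onto the range of $H$ has squared norm

$$\frac1m\sum_l\varphi(\mu_l)\le\frac1m\sum_l\frac{\tau}{\mu_l+\tau}=\tau z_0.$$

Since $-Hd^*$ is the projection of $f\hat e+\Phi^0$, we can fix $\xi$ so large that

$$\|Hd^*\|^2\le3f^2\tau z_0. \tag{15}$$

*Step 3: Removing the denominators.* Write $\omega:=\omega_t$. In a mode $l\ne0$, the leaf component of $-Hd^*$ is $fm^{-1/2}\varphi(\mu_l)$. By (12) and (13), that of $-Hd$ is $fm^{-1/2}\pi(\mu_l)/\omega(\mu_l)$ for a polynomial $\pi$ of degree at most $t+1$. Define

$$\Pi(\mu):=\frac{(1-\mu)\big[g(\mu)\omega(\mu)-(\mu+g(\mu))\pi(\mu)\big]}{(1+\tau)\,\tau\,\omega(-\tau)}.$$

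This polynomial has degree at most $N:=t+4$. It satisfies $\Pi(-\tau)=1$ and $\Pi(\mu_0)=\Pi(1)=0$.

On $[0,1]$ we have $0<\omega\le\omega(-\tau)$, which is the reason why the solves give no advantage. Together with (14), this yields

$$\Big|\varphi(\mu)-\frac{\pi(\mu)}{\omega(\mu)}\Big|\ge\frac{\tau|\Pi(\mu)|}{\mu+\tau}\qquad(0\le\mu\le1).$$

Summing over the modes, we obtain

$$\|H(d-d^*)\|^2\ge f^2\tau^2\|\Pi(C)z\|^2. \tag{16}$$

*Step 4: Finite propagation.* Because $\Pi(-\tau)=1$, the vector $\Pi(C)z-z$ is a polynomial in $C$ of degree at most $N-1$ applied to $e_0$. The matrix $C$ is cyclic tridiagonal, so $\Pi(C)z$ and $z$ agree in the entries $N,\dots,m-N$.

Define $\vartheta>0$ by $\sinh^2(\vartheta/2)=\tau$. Substitution in $(C+\tau I)z=e_0$ shows that

$$z_j=\frac{2}{\sinh\vartheta}\sum_{j'\equiv j\ (\mathrm{mod}\ m)}\big(-e^{-\vartheta}\big)^{|j'|}.$$

As $m$ is even, all terms of each sum have the same sign. Hence $|z_j|\ge e^{-\vartheta j}z_0$ for $0\le j<m$, and $\tau z_0\ge\tanh(\vartheta/2)$.

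From $\sqrt\tau\le\vartheta\le2\sqrt\tau$ and (14) we get $1\le\vartheta\sqrt K\le300$. In particular, $m-2N\ge1/\vartheta$. Now (15) and (16) give

$$\operatorname{err}(d)^2\ge\frac{\tau z_0}{3}\sum_{j=N}^{m-N}e^{-2\vartheta j}\ge\frac{\tanh(\vartheta/2)\,(1-e^{-2})}{3(1-e^{-2\vartheta})}\,e^{-2\vartheta N}=\frac{1-e^{-2}}{3(1+e^{-\vartheta})^2}\,e^{-2\vartheta N}\ge\frac{e^{-2\vartheta N}}{16}.$$

This proves the proposition. □

**Proof of Theorem 4.1.** Let $K\ge10^8$, and let $m$ be the smallest even integer with $m\ge\ell\sqrt K$. Then $m\le2\ell\sqrt K$.

Suppose that $t+4<\ell\sqrt K/900$. Since $\ell\ge\ln8>2$, Proposition 4.2 applies and gives $\operatorname{err}(d)>\frac14e^{-\ell/3}\ge\varepsilon$. Reaching the accuracy $\varepsilon$ thus requires

$$t\ge\frac{\ell\sqrt K}{900}-4\ge\frac{\ell\sqrt K}{1800}.$$

For (a), take $s=K=\lfloor\min\{\kappa/9,(n/(4\ell))^{2/3}\}\rfloor$. For (b), take $s=1$ and $K=\lfloor\min\{\kappa/9,(n/(4\ell))^{2}\}\rfloor$. In both cases the dimension $m(s+1)$ is at most $n$, and $K\ge10^8$ if $C_0$ is large enough. □

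**Remark 4.3** Theorem 3.3 is a property of the particular pair $\phi_{FB},\phi_+$ and fails for general matrices of the form (3). Take $s=1$, and let $S$ be diagonal with entries $\sqrt K$ at the leaves and $1$ at the hubs. Then $J':=SJS$ is dominant and $\kappa(J')\le9$. The identity

$$(D_1+D_2J)S=D_1S+D_2S^{-1}J'$$

shows that $HS$ has the form (3), with $J'$ in place of $J$ and other nonnegative diagonals. It also shows that square operations for $J$ and $J'$ differ only by admissible factors. So the order $n$ lower bound from Theorem 4.1 (b) applies to this least squares problem, although $J'$ is dominant and well conditioned.

### 4.3 The Leading Block as a Preconditioner

The preconditioner proposed in [7] is $H_1$, and $H_1+10^{-4}I$ is used in its MCPLIB tests. Neither satisfies a bound like Theorem 3.3 (a).

**Example 4.4** (**Diagonal Jacobian**) Fix $n$ and $\lambda$. Let $x_i=\theta$, $F_i=1$ and $J=\operatorname{diag}(\theta^{-1-i/(n+1)})$, and let $\theta\downarrow0$. Since $a_i\to1$ and $b_i\le\theta^2/2$, we have $H_1\to-I$, while $(H_2)_{ii}=1+\theta^{-i/(n+1)}\to\infty$.

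For either preconditioner, the preconditioned matrix has orthogonal columns. Their directions tend, up to sign, to the unit vectors of the gap rows. All entries of $\Phi(x)$ are $O(\theta)$ and its gap entries equal $(1-\lambda)\theta$, so the weights in (9) tend to $1/n$. The squared column norms $\mu_i$ satisfy $\mu_{i+1}/\mu_i\to\infty$.

Choose $R=R(\theta)\to\infty$ such that the intervals $[\mu_i/R,R\mu_i]$ are disjoint. If $\deg\pi\le t$ and $\pi(0)=1$, at least $n-t$ of these intervals contain no modulus of a root of $\pi$. For each such interval, $|\pi(\mu_i)|\ge(1-1/R)^t$. Hence the LSQR iterates satisfy

$$\liminf_{\theta\downarrow0}\ \operatorname{err}(d_t)^2\ge1-\frac tn.$$

Halving the error can thus take $3n/4$ steps. With $M$, in contrast, all singular values lie in $[2^{-1/2},1]$, by (8) and $p_iq_i\ge0$.

**Example 4.5** (**Obstacle Problem**) Let $J$ be the five-point approximation of the negative Laplacian on the unit square with mesh size $h$, and let $x_i=h$ and $F_i=1$. Then $H_2=I+hJ$ and $H_1=-(aI+bJ)$, with $a\to1$ and $b\sim h^2/2$ as $h\to0$.

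The smallest eigenvalue of $J$ stays bounded, and the largest behaves like $8h^{-2}$. For fixed $\lambda$, the condition number of $HH_1^{-1}$ is therefore at least of order $1/h$. On the other hand, the numbers $\gamma_i$ are all equal and $p^TJp\ge0$, so (8) gives $\operatorname{cond}(HM^{-1})\le\sqrt2$.

## 5 Conclusions

For dominant Jacobians, a full-rank semismooth least squares step costs $O(n^{1/3}\ln^{2/3}(2/\varepsilon))$ square solves at every iterate, and no method in the class of Subsection 4.1 improves this order. The bound is attained by changing only the two diagonal matrices in the preconditioner of [7]. Under the assumptions of Theorem 3.4, the same change reduces the inner iteration to one step near the solution.

The results have limits. They assume exact arithmetic and exact square solves, and rounding can delay the removal of outlying singular values on which Theorem 3.3 (a) relies [5]. We have not tested the preconditioner numerically. The lower bound is asymptotic, with large constants, and it does not cover methods that use the entries of $H$ in other ways, such as a factorization or a multigrid method for $H^TH$. We also leave open whether the exponent $1/3$ is attained for the five-point Laplacian itself.
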